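# An Expurgated Exponent for Quantum Information Decoupling, and Its Optimality at Maximal Cost for a Class of Noisy States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reliability function of catalytic quantum information decoupling above the critical cost, with the error measured in purified distance. For every finite-dimensional state $\rho_{RA}$ we prove an expurgated lower bound, given by the operator Schmidt coefficients of a sandwiched version of the state. The error becomes doubly exponentially small once the cost exceeds half the logarithm of the operator Schmidt rank. We also prove a converse that allows arbitrary catalysts. Together, these show that for almost every state with $|R|\ge|A|\ge2$, neither of the two bounds of Li and Yao is tight near the maximal cost $\log|A|$.

In the limit of maximal cost we determine the reliability function for a class of states, and it is a log-determinant. The class consists of the sufficiently noisy states of operator Schmidt rank $|A|^2$ that commute with $\rho_R$ and obey a complete positivity condition. It contains every separable, non-product isotropic state. All results carry over to entanglement-assisted quantum state merging.

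## I. Introduction

In *quantum information decoupling*, the holder of a system $A$ discards as few qubits as possible so that what remains is independent of a reference $R$. The task underlies quantum state merging and many other coding theorems [2,3]. Its *catalytic* form [4,5] also gives the holder an arbitrary independent ancilla.

The *reliability function* $E(r)$ is the best exponential decay rate of the error when $nr$ qubits are discarded from $n$ copies of $\rho_{RA}$. Li and Yao [1] proved that
$$
E_l(r):=\max_{0\le s\le1}s\Big(r-\tfrac12I_{1+s}(R:A)_\rho\Big)\ \le\ E(r)\ \le\ \sup_{s\ge0}s\Big(r-\tfrac12I_{1+s}(R:A)_\rho\Big)=:E_u(r), \tag{1}
$$
where $I_\alpha$ is the sandwiched Rényi mutual information. The bounds agree up to a critical rate. Beyond it they can be infinitely far apart: $E_l(r)$ never exceeds $r$, whereas $E_u(r)=\infty$ for $r>\frac12I_{\max}(R:A)_\rho$. This regime was left open in [1]. Berta, Cheng and Yao [6] later asked whether it is governed by combinatorial mechanisms like those of classical channel coding.

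In this paper we give decoupling counterparts of two such mechanisms: Gallager's expurgation [7] and the zero-rate theorem of Shannon, Gallager and Berlekamp [8]. The relevant quantities are the squared operator Schmidt coefficients $\kappa_j$ of
$$
(\rho_R\otimes\sigma_A)^{-1/4}\rho_{RA}(\rho_R\otimes\sigma_A)^{-1/4}.
$$
The order-two Rényi information only sees their sum. We show that for every state, every invertible $\sigma_A$ and every $s\ge1$,
$$
E(r)\ \ge\ s\Big(r-\tfrac12\log\sum_j\kappa_j^{1/s}\Big).
$$
This bound can exceed $E_l(r)$ by an arbitrarily large factor. For the class of noisy states specified in Theorem 7, it is exact as $r\uparrow\log|A|$.

The main difficulty is that a general state offers no codewords to expurgate. The strongly correlated observables do not commute and carry no Pauli structure. We instead colour *projections* greedily, inside an infinite tensor product of catalysts. Permutation symmetry makes each colour class unbiased, and a dimension count makes it large. The converse is a Plotkin-type argument in which complete positivity replaces the nonnegativity of a distance distribution.

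*Relation to previous works.* The exponents of [1,6] are exact below a critical rate. Cheng, Gao, Li and Qiu [9] found trace-distance exponents at all rates for particular random constructions, and exhibited a hash family that beats random binning. Expurgated bounds exist for classical-quantum channels [10] and for stabilizer codes on Pauli channels [11]. The role of the dual distance spectrum in smoothing classical codes is studied in [12].

Several ingredients are borrowed. Greedy constructions for general spaces of errors go back to Knill, Laflamme and Viola [13]. Their loss is quadratic in the dimension of the space, and we need a linear one. Step 1 of Lemma 10 is Popa's local quantization argument [14], and the use of a maximal projection follows his patching method [15]. We also use the embezzling states of van Dam and Hayden [16]. The positivity exploited in the converse is related to the quantum Lovász number [17], and the complete positivity hypothesis of Theorem 7 resembles Jelinek's condition for classical channels [18].

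Section II collects the preliminaries, and Section III states the problem and the results. Section IV proves the expurgated bound. Section V proves the converse and the exact formulas. Section VI lists what remains open.

## II. Preliminaries

### A. Notation and basic properties

All physical systems, including catalysts, are finite-dimensional, and $\log$ has base 2. We write $\pi$ for a maximally mixed state and $\varphi$ for a maximally entangled state. The space $\mathcal B(A)$ of operators on $A$ carries the Hilbert–Schmidt inner product. For linear maps on this space, $\operatorname{Tr}$, $\det$ and $\succeq$ denote the trace, the determinant and the semidefinite order. The trace of an operator is $\operatorname{tr}$. A completely positive (CP) map with Kraus operators $L_i$ satisfies
$$
\operatorname{Tr}\mathcal A=\sum_i|\operatorname{tr}L_i|^2\ge0. \tag{2}
$$

For states $x,y$ with fidelity $F=\|\sqrt x\sqrt y\|_1$, the purified distance is $P=\sqrt{1-F^2}$. The Bures distance is
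$$
\beta(x,y)=\sqrt{2-2F}=\min\{\|a-b\|_2:\ aa^*=x,\ bb^*=y\}.
$$
The two are related by $P\le\beta\le\sqrt2P$.

**Lemma 1.** Let $x,y$ be states and $\beta=\beta(x,y)$.

(a) Every Hermitian $Y$ satisfies $|\operatorname{tr}Y(x-y)|\le\beta\big(\sqrt{\operatorname{tr}xY^2}+\sqrt{\operatorname{tr}yY^2}\big)$.

(b) Some Hermitian $Y$ with $\|Y\|\le1$ satisfies $\operatorname{tr}Y(x-y)=\beta^2$ and $\operatorname{tr}yY^2\le\beta^2$.

*Proof.* For (a), write $x-y=(a-b)a^*+b(a-b)^*$ and apply Cauchy–Schwarz. For (b), take a projective measurement whose outcome distributions $p,q$ have the same fidelity as $x,y$ [19]. Let $Y$ have the value $(\sqrt{p_i}-\sqrt{q_i})/(\sqrt{p_i}+\sqrt{q_i})$ on outcome $i$, with $0/0=0$. ∎

**Lemma 2.** If $Z_{XY}\ge0$ and $\varrho_X>0$, then $Z_{XY}\le(\operatorname{tr}\varrho^{-1})\,\varrho_X\otimes Z_Y$.

*Proof.* By linearity we may take $Z=|z\rangle\langle z|$. The $X$-marginal of $Z_Y^{-1/2}|z\rangle$ is a projection. Hence $\langle z|\varrho^{-1}\otimes Z_Y^{-1}|z\rangle\le\operatorname{tr}\varrho^{-1}$, which is the claim. ∎

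**Lemma 3** (embezzlement [16]). Given finitely many systems $F_\nu$ and $\eta>0$, there are states $\mu,\omega$ and isometries $W_\nu$ such that $\|W_\nu(\pi_{F_\nu}\otimes\mu)W_\nu^*-\omega\|_1\le\eta$ for all $\nu$.

*Proof.* Let $H_L=\sum_{j\le L}1/j$ and $\mu=\sum_{j\le L}(jH_L)^{-1}|j\rangle\langle j|$. Let $\omega$ be the same state, regarded in dimension $L\max_\nu|F_\nu|$. For $f=|F_\nu|$ and $1\le x\le f$, put $W_\nu|x,j\rangle=|f(j-1)+x\rangle$. When $j\le L/f$, the resulting weight $(fjH_L)^{-1}$ is at most the weight of $\omega$ at that index. So the norm in question is at most $2(1-H_{\lfloor L/f\rfloor}/H_L)$, which tends to zero as $L\to\infty$. ∎

We use the Schur–Weyl decomposition
$$
A^n=\bigoplus_\nu U_\nu\otimes V_\nu,\qquad \sum_\nu|U_\nu|\le g_n:=(n+1)^{|A|^2},
$$
with projections $\Pi_\nu$. Permutations act trivially on $U_\nu$ and irreducibly on $V_\nu$. For a state $\sigma$, the operator $\sigma^{\otimes n}$ is block diagonal and acts trivially on $V_\nu$. Therefore
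$$
\|\Pi_\nu\sigma^{\otimes n}\|\le1/|V_\nu|. \tag{3}
$$

### B. Rényi information and the correlation operator

Throughout, $R$ and $A$ are restricted to the supports of $\rho_R$ and $\rho_A$, and $d=|A|\ge2$. For $\alpha>1$,
$$
D_\alpha(\rho\|\tau)=\frac{1}{\alpha-1}\log\operatorname{tr}\big(\tau^{\frac{1-\alpha}{2\alpha}}\rho\,\tau^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,\qquad
I_\alpha(R:A)_\rho=\min_{\sigma_A}D_\alpha(\rho_{RA}\|\rho_R\otimes\sigma_A).
$$
As $\alpha\to\infty$, $I_\alpha$ increases to $I_{\max}$. The function $s\mapsto sI_{1+s}$ is convex (see [1, Section IV]).

Every Hermitian $Z_{RA}$ has an operator Schmidt decomposition $Z=\sum_j\sqrt{\kappa_j}\,Y_j\otimes X_j$, with $\kappa_j>0$ and orthonormal Hermitian families $\{Y_j\}$ and $\{X_j\}$. The number of terms is the operator Schmidt rank $\operatorname{osr}(Z)$. Define
$$
\mathsf K[Z]=\sum_j\kappa_j|X_j\rangle\langle X_j| .
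$$
This positive operator on $\mathcal B(A)$ is the marginal of the vector $Z\in\mathcal B(R)\otimes\mathcal B(A)$. It is unchanged by unitary conjugations on $R$, and for every linear map $\Lambda$,
$$
\mathsf K[(\mathrm{id}\otimes\Lambda)Z]=\Lambda\,\mathsf K[Z]\,\Lambda^*. \tag{4}
$$

For an invertible state $\sigma_A$, the *correlation operator* of $\rho_{RA}$ is
$$
K_\sigma=\mathsf K\big[(\rho_R\otimes\sigma)^{-1/4}\rho_{RA}(\rho_R\otimes\sigma)^{-1/4}\big],\qquad K:=K_\pi .
$$
It has rank $\operatorname{osr}(\rho)$, and $\log\operatorname{Tr}K_\sigma=D_2(\rho\|\rho_R\otimes\sigma)$. For example, the Choi state $(\mathrm{id}\otimes\mathcal N)(\varphi)$ of a unital channel has $K=\mathcal N\mathcal N^*$.

We call $\rho_{RA}$ *complete* if $\operatorname{osr}(\rho)=d^2$, that is, if $K$ is invertible. When $|R|\ge|A|$, almost every state is complete.

## III. Problem Statement and Main Results

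### A. Catalytic quantum information decoupling

A *scheme* is a channel
$$
T(X)=\operatorname{tr}_{A_2}U(X\otimes\mu_{A'})U^*,
$$
where $\mu_{A'}$ is any catalyst state and $U:AA'\to A_1A_2$ is an isometry. Its cost is $\log|A_2|$. Following [1], let
$$
P^{\rm dec}(\rho,c)=\inf P\big(T(\rho_{RA}),\rho_R\otimes\omega\big),
$$
where the infimum is over schemes of cost at most $c$ and states $\omega$ on $A_1$. The reliability function is
$$
E(r)=\limsup_{n\to\infty}-\frac1n\log P^{\rm dec}(\rho^{\otimes n},nr).
$$
It is nondecreasing, and it is infinite for $r\ge\log d$. We set $E_{\max}=\lim_{r\uparrow\log d}E(r)$.

Costs add when schemes are composed. A pinching $\mathcal P(X)=\sum_ip_iXp_i$ with at most $k^2$ projections can be implemented at cost $\log k$ [1, proof of Proposition 6]. Indeed, it is a uniform mixture of $k^2$ unitaries. Control these on the Bell basis of two maximally mixed $k$-dimensional registers, and discard one register. The output is $\mathcal P(X)\otimes\pi$.

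### B. Main results

Our first result requires no assumption on the state.

**Theorem 4** (expurgated bound). For every $\rho_{RA}$ and $r>0$,
$$
\liminf_{n\to\infty}-\frac1n\log P^{\rm dec}(\rho^{\otimes n},nr)\ \ge\ E_{\rm ex}(r):=\sup_{s\ge1,\ \sigma>0}s\Big(r-\frac12\log\operatorname{Tr}K_\sigma^{1/s}\Big). \tag{5}
$$
If $2r>\log\operatorname{osr}(\rho)$, then
$$
P^{\rm dec}(\rho^{\otimes n},nr)\le \exp\big(-2^{\,n(2r-\log\operatorname{osr}(\rho))-o(n)}\big). \tag{6}
$$

The choice $s=1$ recovers the straight-line part of $E_l$. Since $\operatorname{osr}(\rho)\le|R|^2$, Eq. (6) applies at every rate above $\log|R|$, however large $A$ is.

For a complete state, define
$$
\begin{aligned}
E_{\det}&=-\frac1{2d^2}\log\det K,\qquad E_0=\frac12\log\operatorname{tr}\rho_R^{-1},\\
E_{\rm cp}&=\inf\{c:\ \log K+2c\,\mathrm{id}\succeq\mathcal A\ \text{ for some self-adjoint CP map }\mathcal A\}.
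\end{aligned}
$$
The last quantity is a semidefinite program. It is finite because $\mathcal A=0$ is allowed. By (2), it is at least $E_{\det}$.

**Theorem 5** (converse). Let $\rho_{RA}$ be complete and commute with $\rho_R\otimes\mathbb 1$. For $0<r<\log d$,
$$
E(r)\le\frac r{\log d}\max\{E_{\rm cp},E_0\}. \tag{7}
$$

**Corollary 6.** Every complete state satisfies $E_{\det}\le E_{\max}<\infty$. If the state also has full rank, then for all $r<\log d$ sufficiently close to $\log d$,
$$
E_l(r)<E_{\rm ex}(r)\le E(r)<E_u(r)=\infty .
$$

The expurgated bound and the converse meet under the following conditions.

**Theorem 7** (exact value at maximal cost). Let $\rho_{RA}$ be complete and commute with $\rho_R\otimes\mathbb 1$. Suppose that $\log K+2E_{\det}\,\mathrm{id}$ is CP and that $E_{\det}\ge E_0$. Then
$$
E_{\max}=-\frac1{2d^2}\log\det K. \tag{8}
$$

The condition $E_{\det}\ge E_0$ says that the state is sufficiently noisy. The next statement gives explicit cases. Part (a) needs no symmetry of the channel. Part (d) drops the CP hypothesis at the price of a vanishing error term.

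**Corollary 8.**

(a) Let $\mathcal A$ be a self-adjoint unital channel with traceless Kraus operators. For $t\ge\ln d$, the Choi state of $e^{t(\mathcal A-\mathrm{id})}$ has $E_{\max}=t\log e$.

(b) Let $\rho=\theta\varphi+(1-\theta)\pi\otimes\pi$ be an isotropic state with $0<|\theta|\le1/d$. Put $\gamma=\log(1/|\theta|)/\log d$. Then
$$
\gamma\big(r-\tfrac12\big)\le E(r)\le\gamma r\qquad(0<r<\log d).
$$
If $(1-d^{-2})\gamma\ge1$, then $E_{\max}=(1-d^{-2})\log(1/|\theta|)$. This includes all separable isotropic states with $\theta\ne0$.

(c) Let $\rho=\frac14(\mathbb 1+\sum_{i=1}^3t_i\,S_i\otimes S_i)$ be a two-qubit state, where the $S_i$ are the Pauli matrices and $t_1t_2t_3\ne0$. Then
$$
E_{\max}=\max\Big\{\frac14\log\frac1{|t_1t_2t_3|},\ \frac12\log\frac1{\min_i|t_i|}\Big\}
$$
whenever the right-hand side is at least 1. This includes all separable states of this form.

(d) Let $\rho$ be complete with maximally mixed marginals, and let $\rho_\theta=\theta\rho+(1-\theta)\pi\otimes\pi$. As $\theta\downarrow0$,
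$$
0\le E_{\max}(\rho_\theta)-E_{\det}(\rho_\theta)=O\big(1/\log(1/\theta)\big).
$$

In part (b), the cost of any prescribed exponent is determined to within half a qubit per copy.

### C. Application to quantum state merging

Let $\rho_{RAB}$ be pure. In state merging, Alice transfers $A$ to Bob, who holds $B$, with free shared entanglement. By [1, Proposition 11], the optimal purified-distance error with $c$ qubits of communication equals $P^{\rm dec}(\rho_{RA},c)$. Together with teleportation and dense coding, this gives the following.

**Corollary 9.** Theorems 4, 5 and 7 and Corollaries 6 and 8 hold, under the same hypotheses on $\rho_{RA}$, for state merging at $r$ qubits or $2r$ classical bits per copy.

## IV. Proof of the Expurgated Bound

We first treat a system on which a symmetry group acts irreducibly. We then apply the result in each Schur–Weyl sector and join the sectors by embezzlement.

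### A. A paving lemma

**Lemma 10.** Let a finite group $G$ have unitary representations $v$ on $R$ and $u$ on $V$, with $u$ irreducible. Let $Z_{RV}$ be Hermitian, commute with every $v_g\otimes u_g$, and satisfy $\operatorname{tr}_VZ=0$. Let $\kappa_j$ be the nonzero eigenvalues of $\mathsf K[Z]$. For $\xi>0$, put
$$
N=1+\sum_j\min\{1,\kappa_j/\xi\}.
$$
Then for every integer $m\ge1$ there are a finite-dimensional system $C$ and a pinching $\mathcal P$ on $VC$, with at most $m$ projections, such that
$$
\big\|\mathcal P(Z\otimes\pi_C^{1/2})\big\|_2^2\le4\xi+e^{-(m-1)/N}\|Z\|_2^2 . \tag{9}
$$

*Proof.* We may assume $Z\ne0$, so that $|V|\ge2$. Let $\mathcal M$ be the tracial infinite tensor product of copies of $\mathcal B(V)$. Write $\tau$ for its normalized trace and $\|y\|_\tau^2=\tau(y^*y)$. We identify $\mathcal B(V)$ with the first factor. The group $G$ acts on $\mathcal M$ by conjugating every factor by $u_g$. Let $\mathcal F$ be the fixed-point algebra.

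We need three facts about this setting.

First, only scalars in $\mathcal M$ commute with $\mathcal F$. To see this, note that $\mathcal F$ contains all permutations of finitely many factors. Suppose $y$ commutes with them, and choose $y_0$, supported on finitely many factors, with $\|y-y_0\|_\tau\le\epsilon$. Move $y_0$ to a disjoint set of factors to obtain $y_1$. Then
$$
2\|y_0-\tau(y_0)\|_\tau^2=\|y_0-y_1\|_\tau^2\le4\epsilon^2 .
$$
Since $\epsilon$ is arbitrary, $y$ is a scalar. The standard formula for the relative commutant of a corner now gives
$$
(p\mathcal Fp)'\cap p\mathcal Mp=(\mathcal F'\cap\mathcal M)p=\mathbb Cp \tag{10}
$$
for every projection $p\in\mathcal F$.

Second, averaging over $G$ and applying Schur's lemma gives
$$
\tau(px)=\tau(p)\tau(x)\qquad(p\in\mathcal F,\ x\in\mathcal B(V)). \tag{11}
$$

Third, write $Z=\sum_j\sqrt{\kappa_j}\,Y_j\otimes x_j/\sqrt{|V|}$. The $x_j$ are Hermitian, with $\tau(x_j)=0$ and $\tau(x_ix_j)=\delta_{ij}$. Set
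$$
\Theta(y)=\sum_j\kappa_jx_jyx_j,\qquad w(p)=\tau\big(p\,\Theta(p)\big)=\sum_j\kappa_j\|px_jp\|_\tau^2
$$
for projections $p$. By (4), $\mathsf K[Z]$ commutes with the action of $G$. Each group element therefore transforms the $x_j$ of a given eigenvalue by a real orthogonal matrix. It follows that $\Theta$ commutes with the action, so $\Theta(\mathcal F)\subseteq\mathcal F$.

*Step 1. Every nonzero projection $q\in\mathcal F$ dominates a nonzero projection $p\in\mathcal F$ with $w(p)\le\xi\tau(p)$.*

Take a projection $p\in\mathcal F$ and an index $j$ such that $y=px_jp\ne0$. By (11), $\tau(y)=0$. Consider the $\|\cdot\|_\tau$-closed convex hull of the conjugates of $y$ by unitaries of $p\mathcal Fp$. Its unique element of least norm commutes with $p\mathcal Fp$ and has trace zero. By (10), this element is zero.

Hence some unitary $a\in p\mathcal Fp$ satisfies $\tau(aya^*y)<\frac12\|y\|_\tau^2$. By norm approximation we may assume that $a$ has finite spectrum. Let $y'$ be the pinching of $y$ by the spectral projections of $a$. Since $y'$ commutes with $a$,
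$$
\|y\|_\tau^2<\|aya^*-y\|_\tau^2\le4\|y-y'\|_\tau^2=4\big(\|y\|_\tau^2-\|y'\|_\tau^2\big).
$$
Thus $\|y'\|_\tau^2\le\frac34\|y\|_\tau^2$.

Any finite partition $\{p_i\}$ of $q$ in $\mathcal F$ can therefore be refined so that $\sum_i\|p_ix_jp_i\|_\tau^2$ shrinks by a factor $3/4$. Refinement does not increase the corresponding sums for other indices. Repeating this for each $j$ yields a partition with $\sum_iw(p_i)\le\xi\tau(q)$. One of its nonzero members proves the claim.

*Step 2. Every projection $q\in\mathcal F$ dominates a projection $p\in\mathcal F$ with $w(p)\le3\xi\tau(p)$ and $\tau(p)\ge\tau(q)/N$.*

The condition $w(p)\le3\xi\tau(p)$ holds for $p=0$. It passes to suprema of chains, because these converge in $\|\cdot\|_\tau$. By Zorn's lemma there is a maximal projection $p\le q$ in $\mathcal F$ that satisfies it.

Let $b\in\mathcal F$ be the spectral projection of $\Theta(p)$ for $(\xi,\infty)$. It plays the role of the neighbourhood of $p$ in a graph. We claim that
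$$
\tau(b)\le(N-1)\tau(p). \tag{12}
$$
Let $l$ be the join of the range projections of those $x_jp$ with $\kappa_j>\xi$. Then $\tau(l)\le\#\{j:\kappa_j>\xi\}\,\tau(p)$. The projection $b'=b\wedge(1-l)$ satisfies $\tau(b')\ge\tau(b)-\tau(l)$. It annihilates these $x_jp$, so
$$
\xi\tau(b')\le\tau\big(b'\Theta(p)\big)\le\sum_{\kappa_j\le\xi}\kappa_j\tau(x_jpx_j)=\tau(p)\sum_{\kappa_j\le\xi}\kappa_j ,
$$
where the last step is (11). Adding the bounds on $\tau(l)$ and $\tau(b')$ proves (12).

Suppose now that $\tau(p)<\tau(q)/N$. By (12), the projection $(q-p)\wedge(1-b)\in\mathcal F$ has positive trace. Step 1 provides a nonzero projection $p'\in\mathcal F$ below it with $w(p')\le\xi\tau(p')$. Since $p'\le1-b$, we also have $\tau(p'\Theta(p))\le\xi\tau(p')$. Therefore
$$
w(p+p')=w(p)+2\tau\big(p'\Theta(p)\big)+w(p')\le3\xi\,\tau(p+p'),
$$
which contradicts maximality.

*Step 3. The partition.* Apply Step 2 to $q=1$, then to what remains, and so on, $m-1$ times. This produces orthogonal projections $p_1,\dots,p_{m-1}$ and a remainder $p_m$ with $\tau(p_m)\le e^{-(m-1)/N}$. By (11), $w(p_m)\le\tau(\Theta(p_m))=\tau(p_m)\|Z\|_2^2$. Hence
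$$
\sum_{i=1}^mw(p_i)\le3\xi+e^{-(m-1)/N}\|Z\|_2^2 .
$$

It remains to return to finite dimensions. Let $h=\sum_i i\,p_i$, and let $h_L$ be its conditional expectation onto the first $L$ factors. The $h_L$ are uniformly bounded and converge strongly to $h$. Their spectral projections $p_i^L$ for the intervals $(i-\frac12,i+\frac12]$ form a partition of unity and converge to $p_i$ in $\|\cdot\|_\tau$. For large $L$, replacing $p_i$ by $p_i^L$ increases the last sum by at most $\xi$. With $C=V^{\otimes(L-1)}$, the left-hand side of (9) is exactly $\sum_iw(p_i^L)$. ∎

### B. A finite-blocklength bound

**Proposition 11.** Let $n,k\ge1$ be integers, $\sigma>0$, $\xi>0$ and $0\le u\le1$. Put $N_n=1+g_n\xi^{-u}(\operatorname{Tr}K_\sigma^u)^n$, where $\operatorname{Tr}K_\sigma^0=\operatorname{osr}(\rho)$. Then
$$
P^{\rm dec}\big(\rho^{\otimes n},\log(g_nk)\big)\le g_n\sqrt\epsilon,\qquad
\epsilon:=4\xi+g_n(\operatorname{Tr}K_\sigma)^n\,e^{-(k^2-1)/N_n}. \tag{13}
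$$

*Proof.* Let $\varrho=\rho_R^{\otimes n}$ and $\rho^\nu=\operatorname{tr}_{U_\nu}\Pi_\nu\rho^{\otimes n}\Pi_\nu$. The marginals $\rho_R^\nu$ sum to $\varrho$. Define $Z^\nu$ on $R^nV_\nu$ by
$$
\rho^\nu=\rho_R^\nu\otimes\pi+(\varrho\otimes\pi)^{1/4}Z^\nu(\varrho\otimes\pi)^{1/4}.
$$
It is invariant under simultaneous permutations, and $\operatorname{tr}_{V_\nu}Z^\nu=0$.

We compare its Schmidt coefficients with those of $K_\sigma^{\otimes n}$. Let $\Lambda_\nu(X)$ be the traceless part of
$$
\sqrt{|V_\nu|}\ \operatorname{tr}_{U_\nu}\big[\Pi_\nu(\sigma^{\otimes n})^{1/4}X(\sigma^{\otimes n})^{1/4}\Pi_\nu\big].
$$
By (4), $\mathsf K[Z^\nu]=\Lambda_\nu K_\sigma^{\otimes n}\Lambda_\nu^*$. As a map between Hilbert–Schmidt spaces, the partial trace has norm $\sqrt{|U_\nu|}$. Together with (3), this gives $\|\Lambda_\nu\|^2\le g_n$. So the ordered eigenvalues of $\mathsf K[Z^\nu]$ are at most $g_n$ times those of $K_\sigma^{\otimes n}$.

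Since $\min\{1,x\}\le x^u$ for $x>0$, the number $N$ of Lemma 10 is at most $N_n$. The lemma, with $m=k^2$, supplies pinchings $\mathcal P_\nu$ such that
$$
\|\mathcal P_\nu(Z^\nu\otimes\pi_{C_\nu}^{1/2})\|_2^2\le\epsilon .
$$

The scheme is as follows. Its catalyst consists of the maximally mixed catalysts for all sectors, together with the state $\mu$ of Lemma 3. In sector $\nu$ it implements $\mathcal P_\nu$ as in Section III A, setting aside a $k$-dimensional register. Let $F_\nu$ consist of $V_\nu$ and all the maximally mixed catalyst registers that remain. The scheme then applies $W_\nu$ to $F_\nu$ and $\mu$. Finally it discards $A_2=(\bigoplus_\nu U_\nu)\otimes\mathbb C^k$, at cost at most $\log(g_nk)$.

The sector label is discarded, so cross terms between sectors vanish. With $\omega_\nu=W_\nu(\pi_{F_\nu}\otimes\mu)W_\nu^*$, the output is
$$
\sum_\nu\rho_R^\nu\otimes\omega_\nu+\sum_\nu(\varrho\otimes\omega_\nu)^{1/4}\hat Z^\nu(\varrho\otimes\omega_\nu)^{1/4},
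$$
where
$$
\hat Z^\nu=W_\nu\big[\mathcal P_\nu(Z^\nu\otimes\pi_{C_\nu}^{1/2})\otimes\pi^{1/2}\otimes\mu^{1/2}\big]W_\nu^*,\qquad\|\hat Z^\nu\|_2^2\le\epsilon .
$$

Let $\beta$ be the Bures distance between the output and $\varrho\otimes\omega$, and take $Y$ from Lemma 1(b). Every state $x$ satisfies $\|x^{1/4}Yx^{1/4}\|_2^2\le\operatorname{tr}xY^2$. Using this and $\|\omega_\nu-\omega\|_1\le\eta$, we obtain
$$
\beta^2\le\eta+\sum_\nu\|\hat Z^\nu\|_2\sqrt{\operatorname{tr}(\varrho\otimes\omega_\nu)Y^2}\le\eta+g_n\sqrt{\epsilon(\beta^2+\eta)} .
$$
The cost does not depend on $\eta$. Letting $\eta\to0$ proves (13). ∎

### C. Proof of Theorem 4

Take $k=\lfloor2^{nr}/g_n\rfloor$. Given $s\ge1$, let $u=1/s$ and
$$
\xi=\big(n^2g_n(\operatorname{Tr}K_\sigma^u)^n/k^2\big)^s .
$$
Then $N_n=1+k^2/n^2$, so the second term of $\epsilon$ decays faster than any exponential. Moreover,
$$
-\frac1{2n}\log\xi\ \longrightarrow\ s\Big(r-\frac12\log\operatorname{Tr}K_\sigma^{1/s}\Big).
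$$
This proves (5).

For (6), take $u=0$ and let $\xi\to0$ in (13). Then $(k^2-1)/N_n=2^{n(2r-\log\operatorname{osr}(\rho))-o(n)}$, while the prefactor is only exponential. ∎

## V. Proof of the Converse and of the Exact Formulas

### A. Proof of Theorem 5

Fix $r<\log d$. Fix $c$ and a self-adjoint CP map $\mathcal A$ with $\log K+2c\,\mathrm{id}\succeq\mathcal A$. Let $T$ be any scheme for $n$ copies, with isometry $U$ and $k=|A_2|\le2^{nr}$. Let $\varrho=\rho_R^{\otimes n}$, and let $\beta$ be the Bures distance between $T(\rho^{\otimes n})$ and some $\varrho\otimes\omega$. We show that for large $n$, uniformly in $T$ and $\omega$,
$$
\beta^2\ge\min\big\{2^{-2nE_0},\ \tfrac1{10}2^{-2nc}\big\}. \tag{14}
$$
We may assume $\beta^2\le2^{-2nE_0}=1/\operatorname{tr}\varrho^{-1}$.

*Step 1. Reduction to a quadratic form.* Write $T(\rho^{\otimes n})=aa^*$ and $\varrho\otimes\omega=bb^*$, with $\|a-b\|_2=\beta$. Define
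$$
\Omega=\omega+\pi_{A_1}+(\operatorname{tr}\varrho^{-1})\operatorname{tr}_{R^n}\big[(a-b)(a-b)^*\big].
$$
Then $\Omega>0$ and $\operatorname{tr}\Omega\le3$. The inequality $aa^*\le2bb^*+2(a-b)(a-b)^*$ and Lemma 2 give
$$
T(\rho^{\otimes n})\le2\varrho\otimes\Omega,\qquad\varrho\otimes\omega\le\varrho\otimes\Omega. \tag{15}
$$

Let $J$ be the inverse of $X\mapsto\frac12(\Omega X+X\Omega)$, namely
$$
J(X)=2\int_0^\infty e^{-t\Omega}Xe^{-t\Omega}\,dt .
$$
It is both CP and positive definite as an operator on $\mathcal B(A_1)$. Put $\mathcal D(X)=T(X)-(\operatorname{tr}X)\,\omega$, and define two positive semidefinite operators on $\mathcal B(A^n)$:
$$
\Phi=d^{-n}\,T^*JT,\qquad\Psi=d^{-n}\,\mathcal D^*J\mathcal D .
$$
The map $\Phi$ is also CP.

Let $\kappa_j,Y_j,X_j$ be the Schmidt data defining $K^{\otimes n}$. By the commutation hypothesis, each $Y_j$ commutes with $\varrho$. Therefore
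$$
\Delta:=T(\rho^{\otimes n})-\varrho\otimes\omega=d^{-n/2}\sum_j\sqrt{\kappa_j}\,\varrho^{1/2}Y_j\otimes\mathcal D(X_j).
$$
The Hermitian operator
$$
Y=d^{-n/2}\sum_j\sqrt{\kappa_j}\,\varrho^{-1/2}Y_j\otimes J\mathcal D(X_j)
$$
satisfies $(\varrho\otimes\Omega)Y+Y(\varrho\otimes\Omega)=2\Delta$. Thus
$$
\operatorname{tr}(\varrho\otimes\Omega)Y^2=\operatorname{tr}Y\Delta=\operatorname{Tr}K^{\otimes n}\Psi .
$$
Lemma 1(a) and (15) now imply
$$
\operatorname{Tr}K^{\otimes n}\Psi\le(1+\sqrt2)^2\beta^2\le9\beta^2. \tag{16}
$$

*Step 2. A cheap scheme has large $\operatorname{Tr}\Phi$.* Let $\Gamma=(\mathrm{id}\otimes T)(\varphi)$ be the Choi state of $T$. Then $\operatorname{Tr}\Phi=\langle\Gamma,(d^n\,\mathrm{id}\otimes J)\Gamma\rangle$. By Cauchy–Schwarz, every Hermitian $Q$ satisfies
$$
(\operatorname{tr}Q\Gamma)^2\le\operatorname{Tr}\Phi\cdot\operatorname{tr}(\pi\otimes\Omega)Q^2. \tag{17}
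$$

Consider the projection $\Pi=U(\varphi\otimes\mathbb 1_{A'})U^*$. Set $M=k\operatorname{tr}_{A_2}\Pi$ and $Q=M(\mathbb 1+M)^{-1}$. Lemma 2 gives $M\otimes\mathbb 1_{A_2}\ge\Pi$. Since $x/(1+x)$ is operator monotone, $Q\otimes\mathbb 1\ge\Pi/2$. Hence $\operatorname{tr}Q\Gamma\ge\frac12$.

On the other hand, $Q^2\le M$, so
$$
\operatorname{tr}(\pi\otimes\Omega)Q^2\le k\,d^{-2n}\operatorname{tr}U^*(\Omega\otimes\mathbb 1_{A_2})U\le3k^2d^{-2n}.
$$
Substituting in (17), we find
$$
\operatorname{Tr}\Phi\ge\frac{d^{2n}}{12k^2}\ge\frac1{12}\,2^{2n(\log d-r)}. \tag{18}
$$

*Step 3. Averaging.* The maps $d^{-n/2}J^{1/2}T$ and $d^{-n/2}J^{1/2}\mathcal D$ differ by a rank-one map. Its squared Hilbert–Schmidt norm is
$$
\operatorname{tr}\omega J(\omega)\le\operatorname{tr}\omega J(\Omega)=1 .
$$
By (18), it follows that $\operatorname{Tr}\Psi\ge1$ for large $n$. It also follows that the unit-trace normalizations $\hat\Phi$ and $\hat\Psi$ satisfy
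$$
\|\hat\Phi-\hat\Psi\|_1\le4/\sqrt{\operatorname{Tr}\Phi},
$$
which is exponentially small.

Since $\|\log K^{\otimes n}\|=O(n)$, Jensen's inequality yields
$$
\begin{aligned}
\log\operatorname{Tr}K^{\otimes n}\hat\Psi
&\ge\operatorname{Tr}\hat\Psi\log K^{\otimes n}
=\operatorname{Tr}\hat\Phi\log K^{\otimes n}+o(1)\\
&\ge-2nc+\sum_{i=1}^n\operatorname{Tr}\hat\Phi\mathcal A_i+o(1),
\end{aligned}
$$
where $\mathcal A_i$ acts on the $i$th copy. Each $\hat\Phi\mathcal A_i$ is CP, so the sum is nonnegative by (2). With (16), this proves (14). Since $P\ge\beta/\sqrt2$, we conclude that
$$
E(r)\le\max\{E_{\rm cp},E_0\}\qquad(r<\log d). \tag{19}
$$

*Step 4. Shortening.* Let $r<r'<\log d$ and $n'=\lceil nr/r'\rceil$. A scheme for $n$ copies gives one for $n'$ copies: treat the other copies of $A$ as part of the catalyst, and trace out their references. Hence
$$
P^{\rm dec}(\rho^{\otimes n},nr)\ge P^{\rm dec}(\rho^{\otimes n'},n'r').
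$$
This gives $E(r)\le(r/r')E(r')$. Apply (19) and let $r'\uparrow\log d$. ∎

### B. Proofs of Corollary 6 and Theorem 7

Let $\rho$ be complete. In (5), take $\sigma=\pi$, let $r\uparrow\log d$, and then let $s\to\infty$. This gives
$$
E_{\max}\ge\lim_{r\uparrow\log d}E_{\rm ex}(r)\ge\lim_{s\to\infty}-\frac s2\log\frac{\operatorname{Tr}K^{1/s}}{d^2}=E_{\det}. \tag{20}
$$
Under the hypotheses of Theorem 7, $\max\{E_{\rm cp},E_0\}=E_{\det}$. Thus (7) and (20) prove that theorem.

For a general complete state, measure $R$ with an informationally complete measurement. This cannot increase $P^{\rm dec}$, and it preserves completeness. The new reference is classical, so Theorem 5 applies. Hence $E_{\max}<\infty$.

Suppose in addition that $\rho>0$. Summing over the $d^2$ Weyl operators on $A$ gives
$$
d^2\rho_R\otimes\pi=\sum_WW\rho W^*>\rho .
$$
So $I_{\max}<2\log d$, and $E_u(r)=\infty$ for $r$ near $\log d$.

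The function $s(\log d-\frac12I_{1+s})$ is concave and nonnegative on $[0,\infty)$, and is therefore nondecreasing. With $\sigma$ optimal for $I_2$, we obtain for $r\le\log d$
$$
E_l(r)\le-\frac12\log\frac{\operatorname{Tr}K_\sigma}{d^2}\le-\frac1{2d^2}\log\det K_\sigma\le E_{\det}.
$$
The second step is the arithmetic-geometric mean inequality. The third uses $\det K_\sigma=\det K\cdot\det(d\sigma)^{-d}$, which follows from (4).

Equality in both of these steps would force $\sigma=\pi$ and $K\propto\mathrm{id}$. Since $\langle\mathbb 1,K\mathbb 1\rangle=d$, this would give $K=\mathrm{id}$ and $I_2=2\log d$, contradicting $I_{\max}<2\log d$. Thus $E_l(\log d)<E_{\det}$, and (20) completes the proof of Corollary 6. ∎

### C. Proof of Corollary 8

All the states here have maximally mixed marginals. So the commutation hypothesis holds and $E_0=\log|R|$.

Let $\mathcal E(X)=(\operatorname{tr}X)\pi$. This map is the uniform mixture of the Weyl conjugations, so $\mathcal E-d^{-2}\mathrm{id}$ is CP.

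(a) We have $\log K=2t(\log e)(\mathcal A-\mathrm{id})$. By (2), $\operatorname{Tr}\mathcal A=0$, so $E_{\det}=t\log e\ge\log d$. Theorem 7 applies.

(b) Here $K=\mathcal E+\theta^2(\mathrm{id}-\mathcal E)$. Therefore $E_{\det}=(1-d^{-2})\log(1/|\theta|)$, and
$$
\log K+2E_{\det}\,\mathrm{id}=2\log(1/|\theta|)\,(\mathcal E-d^{-2}\mathrm{id})
$$
is CP. Theorems 5 and 7 give the upper bound and the value of $E_{\max}$. For the lower bound, take $s=\gamma$ in (5) and note that $\operatorname{Tr}K^{1/\gamma}\le2$.

Separable isotropic states have $|\theta|\le1/(d+1)$. They satisfy $(1-d^{-2})\gamma\ge1$ because $d^2\ln(1+1/d)\ge d-\frac12\ge\ln(d+1)$.

(c) Put $w_i=-\log|t_i|$, and order the indices so that $w_1\le w_2\le w_3$. In the Pauli basis, $\log K=\operatorname{diag}(0,-2w_1,-2w_2,-2w_3)$. With $w=w_1+w_2+w_3$,
$$
\big(\log K+\tfrac w2\,\mathrm{id}\big)(X)=\frac12\sum_i(w-2w_i)\,S_iXS_i .
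$$
If $w_3\le w_1+w_2$, this map is CP, so $E_{\rm cp}=E_{\det}=w/4$. Otherwise, replace $w_2$ by the larger number $w_3-w_1$. This lowers $\log K$ in the order $\succeq$, and the same identity gives $E_{\rm cp}\le w_3/2$. Theorem 5 now proves the upper bound.

The lower bound $w/4$ is (20). To obtain $w_3/2$, first pinch every qubit of $A^n$ in the eigenbasis of $S_3$, at cost $\lceil n/2\rceil$. The resulting state has nonzero correlation eigenvalues $1$ and $t_3^2$. Apply Theorem 4 to it at a rate increasing to $\frac12$. As $s\to\infty$, the exponent
$$
-\frac s2\log\frac{1+|t_3|^{2/s}}2
$$
tends to $w_3/2$.

Finally, separability means $\sum_i|t_i|\le1$. This implies $|t_1t_2t_3|\le1/27$, and hence $w/4>1$.

(d) Let $L=2\log(1/\theta)$. The correlation operator of $\rho_\theta$ satisfies $\log K_{(\theta)}=\log K-L(\mathrm{id}-\mathcal E)$. Thus, for $\epsilon\ge0$,
$$
\log K_{(\theta)}+\big(2E_{\det}(\rho_\theta)+\epsilon\big)\mathrm{id}=\mathcal Z+L(\mathcal E-d^{-2}\mathrm{id})+\epsilon\,\mathrm{id},
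$$
where $\mathcal Z=\log K+2E_{\det}(\rho)\,\mathrm{id}$ has trace zero.

The normalized Choi matrix of the right-hand side is
$$
Z+Ld^{-2}(\mathbb 1-\varphi)+\epsilon\varphi ,
$$
where $Z$ is Hermitian, independent of $\theta$, and satisfies $\operatorname{tr}Z\varphi=0$. For large $L$, the Schur complement shows that this matrix is positive semidefinite when
$$
\epsilon=\frac{\|Z\|^2}{Ld^{-2}-\|Z\|}.
$$
Hence $E_{\rm cp}(\rho_\theta)\le E_{\det}(\rho_\theta)+O(1/L)$. Also $E_{\det}(\rho_\theta)\ge E_0$ for small $\theta$. The claim follows from (7) and (20). ∎

## VI. Discussion

Above the critical cost, the operator Schmidt spectrum gives information that the order-two Rényi information misses. A scheme can remove the strongest correlation modes almost perfectly, at a cost set by their number, and suppress the others as a random scheme would. The resulting exponent is achievable for every state. It is optimal at maximal cost under the hypotheses of Theorem 7.

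We have not determined $E(r)$ on the whole high-cost interval. The following questions remain.

1. The condition $E_{\det}\ge E_0$ is needed only to obtain the product bound (15). We do not know whether (8) persists for strongly correlated states, even isotropic ones.
2. Corollary 8(c) shows that the CP hypothesis of Theorem 7 cannot simply be dropped, since a preliminary measurement can beat the determinant. What is $E_{\max}$ for a general complete state?
3. Our construction gives no useful bound on the catalyst size. How large a catalyst does $E_{\rm ex}$ require?
4. For complete states, the reliability function becomes infinite exactly at $\frac12\log\operatorname{osr}(\rho)$. Is this also the threshold for almost every state with $|R|<|A|$?
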